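# An Elementary Proof of the Oracle Inequality for Hermite and Laguerre Estimators of the Derivatives of a Density

Claude

*Autonomous unpublished manuscript*

**Abstract**—Comte, Duval, and Sacko proved an oracle inequality for Hermite and Laguerre projection estimators of the $d$th derivative of a density, with a dimension selected by a random penalty. Their proof uses Talagrand's inequality and fine asymptotics of the two bases. We give a short proof that needs neither and treats the two bases together. The variance is bounded on both sides by means of the differential equation of the basis functions, and the deviations are controlled by the concavity of the square root. The assumptions and the model collections are unchanged, while the admissible penalty constant goes down from 32 to 6. We also examine how the remainder term depends on the density.

**Keywords:** density derivatives, oracle inequality, random penalty, Hermite functions, Laguerre functions

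## 1. INTRODUCTION

### 1.1. Motivations and Content

Suppose that an i.i.d. sample $X_1,\dots,X_n$ is drawn from a density $f$ on $\mathbb R$ or $\mathbb R^+$, and that the function of interest is the derivative $f^{(d)}$, $d\ge1$. Its first $m$ Hermite or Laguerre coefficients can be estimated without bias, so the statistical problem is the choice of $m$. The main result of Comte, Duval, and Sacko [6, Theorem 2.2] is that a penalty proportional to an empirical variance term performs as well as the best choice, up to a constant factor and a remainder of order $1/n$.

The method belongs to the theory of model selection of [3]. For $d=0$, these bases were studied in [4, 7], and an aggregation procedure was proposed in [5]. For derivatives, the only proof of the theorem that we know is the original one. It bounds the variance from above with the Askey–Wainger estimates, which distinguish six regions. It bounds the variance from below with oscillatory asymptotic formulae, one for each basis. It then applies Talagrand's inequality to the estimation error and Bernstein's inequality to the penalty.

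We keep the underlying idea of [6]: the total variance of the first $m$ coefficients has order $m^{d+1/2}$, whereas the variance in any one direction is at most of order $m^d$. The tools above are replaced by three short lemmas, each proved in full.

(1) The upper bounds come from integration by parts in the differential equation of the basis. This is a classical way to obtain $\mathbb L^2$ inequalities for derivatives of polynomials, see [10]. For $d=0$, the resulting bound $\sum_{j<m}h_j^2\le C\sqrt m$ on Hermite functions is known, see e.g. [8].

(2) The lower bound is deduced from the upper bound by expanding one bump function. Trial functions are standard for Christoffel–Darboux kernels [14, Section 14], and deriving lower bounds from upper bounds is a familiar device for heat kernels, see e.g. [9].

(3) A single scalar computation controls both the estimation error and the random penalty. The pathwise reduction of a norm to a scalar martingale follows Rakhlin and Sridharan [13], and square-root potentials like ours occur in online optimization [1]. Sharper martingale inequalities in Hilbert spaces are available, see [12] and, for bounds involving both the trace and the operator norm of the covariance, [11]. We do not need them.

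The rest of this section recalls the bases. Section 2 states the results. Section 3, on which the main proof does not depend, concerns the remainder constant. Proofs are in Section 4 and Appendix A.

### 1.2. Notations and Definition of the Bases

We write $a_+=\max(a,0)$. The norm and scalar product of $\mathbb L^2(\mathcal X)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, where $\mathcal X$ is specified below. Those of $\mathbb R^m$ are $|u|$ and $u\cdot v$. The facts in this subsection can be found in [15, Chapter V].

**1.2.1. The Laguerre basis.** Here $\mathcal X=(0,\infty)$ and $\varphi_j(x)=\ell_j(x)=\sqrt2L_j(2x)e^{-x}$, with $L_j$ the $j$th Laguerre polynomial. We set $p(x)=q(x)=x$. The identity $L_j'=-\sum_{k<j}L_k$ gives
$$\ell_j'=-\ell_j-2\sum_{k<j}\ell_k.\tag{1}$$

**1.2.2. The Hermite basis.** Here $\mathcal X=\mathbb R$ and $\varphi_j(x)=h_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2}$, with $H_j$ the $j$th Hermite polynomial. We set $p(x)=1$ and $q(x)=x^2$.

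In both cases $(\varphi_j)_{j\ge0}$ is an orthonormal basis of $\mathbb L^2(\mathcal X)$, and
$$-(p\varphi_j')'+q\varphi_j=(2j+1)\varphi_j.\tag{2}$$
The span $S_m$ of $\varphi_0,\dots,\varphi_{m-1}$ consists of the polynomials of degree less than $m$, multiplied by $e^{-x}$ or by $e^{-x^2/2}$. For $\psi\in\mathbb L^2(\mathcal X)$, we put $a_j(\psi)=\langle\psi,\varphi_j\rangle$ and $\psi_m=\sum_{j<m}a_j(\psi)\varphi_j$.

## 2. ESTIMATION OF THE DERIVATIVES

### 2.1. Assumptions and Projection Estimator

Fix an integer $d\ge1$ and write $g=f^{(d)}$. The following assumptions, which are those of [6], are in force throughout.

**(A1)** The density $f$ has $d$ derivatives on $\mathcal X$, and $g\in\mathbb L^2(\mathcal X)$.

**(A2)** The functions $f,f',\dots,f^{(d-1)}$ are bounded.

**(A3)** In the Laguerre case, $f,f',\dots,f^{(d-1)}$ tend to $0$ at the origin.

**Lemma 2.1.** *For every $j\ge0$, $a_j(g)=(-1)^d\,\mathbb E[\varphi_j^{(d)}(X_1)]$.*

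The estimator, denoted by $\widehat f_{m,(d)}$ in [6], is accordingly
$$\widehat g_m=\sum_{j<m}\widehat a_j\varphi_j,\qquad \widehat a_j=\frac{(-1)^d}{n}\sum_{i=1}^n\varphi_j^{(d)}(X_i).$$
We shall use the quantities
$$K_m(x)=\sum_{j<m}\varphi_j^{(d)}(x)^2,\qquad V_m=\mathbb E[K_m(X_1)],\qquad \widehat V_m=\frac1n\sum_{i=1}^nK_m(X_i),$$
and
$$F=\sup_{x\in\mathcal X}\frac{f(x)}{p(x)^d},\qquad \mu=\mathbb E\big[p(X_1)^{-d-1/2}\big].$$
In the Hermite case, $F=\|f\|_\infty$ and $\mu=1$. In the Laguerre case, splitting the integral at $1$ shows that $\mu\le2F+1$.

### 2.2. Risk Bound

**Theorem 2.1.** *If $\mu<\infty$, then for all $m\ge1$,*
$$\mathbb E\|\widehat g_m-g\|^2=\|g-g_m\|^2+\frac{V_m-\|g_m\|^2}{n},\qquad V_m\le2\mu\,(2m+4d+4)^{d+1/2}.\tag{3}$$
*Moreover, for each interval $I=[a,b]\subset\mathcal X$ with $a<b$, there are $c_I>0$ and $m_I$, depending only on $I$ and $d$, such that*
$$V_m\ge c_I\,\mathbb P(X_1\in I)\,m^{d+1/2}\qquad\text{for } m\ge m_I.\tag{4}$$

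These are the variance bounds of [6, Theorem 2.1 and Proposition 2.1]. The condition $\mathbb E|X_1|^{2/3}<\infty$, imposed there in the Hermite case, is not needed.

### 2.3. Adaptive Estimator

As in [6], let $\mathcal M_n=\{d,\dots,m_n\}$, where
$$m_n=\big\lfloor(n/\log^3n)^{2/(2d+1)}\big\rfloor\quad\text{(Laguerre, } n\ge2),\qquad m_n=\big\lfloor n^{2/(2d+1)}\big\rfloor\quad\text{(Hermite)}.$$
Set $\widehat{\mathrm{pen}}(m)=\kappa\widehat V_m/n$ and $\mathrm{pen}(m)=\kappa V_m/n$, and select
$$\widehat m\in\underset{m\in\mathcal M_n}{\operatorname{argmin}}\big\{-\|\widehat g_m\|^2+\widehat{\mathrm{pen}}(m)\big\}.\tag{5}$$

**Theorem 2.2.** *Assume that $F<\infty$ and $m_n\ge d$. For every $\kappa\ge6$,*
$$\mathbb E\|\widehat g_{\widehat m}-g\|^2\le\inf_{m\in\mathcal M_n}\big(\|g-g_m\|^2+3\,\mathrm{pen}(m)\big)+\frac{C'}{n}.\tag{6}$$
*In the Laguerre case, $C'$ depends only on $d$, $\sup_x f(x)/x^d$ and $\mathbb E[X_1^{-d-1/2}]$. In the Hermite case, it depends only on $d$, $\|f\|_\infty$, and any chosen compact interval $I$ and number $\alpha>0$ such that $\mathbb P(X_1\in I)\ge\alpha$.*

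This gives Theorem 2.2 of [6], where $\kappa\ge32$ and the factor 3 multiplies the bias as well.

**Remark 1.** In the Hermite case, the statement in [6] names only $\|f\|_\infty$ among the quantities that enter $C'$. Its proof also uses the lower bound (46) of that paper, whose constant depends on an interval where $f$ is bounded below and on that bound. These data provide a pair $(I,\alpha)$, so we introduce no new dependence. Section 3 shows that a bound on $\|f\|_\infty$ alone is not enough.

**Remark 2.** If $\|g-g_m\|^2=O(m^{-(s-d)})$ for some $s>d$, as on the regularity classes of [6], then taking $m$ of order $n^{2/(2s+1)}$ in (6) gives the adaptive rate $n^{-2(s-d)/(2s+1)}$.

## 3. FURTHER QUESTIONS

One may ask whether the pair $(I,\alpha)$ can be removed from the Hermite statement, possibly at the price of a larger universal constant in front of the infimum. It cannot.

**Proposition 3.1.** *Consider the Hermite case. Given $C>0$ and $\kappa>0$, for every sufficiently large $d$,*
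$$\sup_{n,f}\ n\Big\{\mathbb E\|\widehat g_{\widehat m}-g\|^2-C\inf_{m\in\mathcal M_n}\big(\|g-g_m\|^2+\mathrm{pen}(m)\big)\Big\}=+\infty,$$
*where the supremum is over all $n$ with $m_n\ge d$ and all densities satisfying* (A1), (A2) *and $\|f\|_\infty\le1$.*

The densities in the proof have one narrow peak, and the rest of their mass is spread over a very long interval. The proposition says nothing about small values of $d$.

## 4. PROOFS

Lemma 2.1 and the three lemmas of this section are proved in Appendix A.

### 4.1. Proof of Theorem 2.1

**Lemma 4.1.** *Let $m\ge1$, $k\ge0$, and $t\in S_m$ with $\|t\|\le1$. Then, for $x\in\mathcal X$,*
$$\int_{\mathcal X}p^k\,(t^{(k)})^2\le(2m+4k)^k,\tag{7}$$
$$t^{(k)}(x)^2\le2\,(2m+4k+4)^{k+1/2}\,p(x)^{-k-1/2}.\tag{8}$$
*In the Laguerre case, we also have*
$$t^{(k)}(x)^2\le2\,(2m)^{2k+1}.\tag{9}$$

The supremum of $t^{(k)}(x)^2$ over such $t$ is $\sum_{j<m}\varphi_j^{(k)}(x)^2$. Hence (8) and (9) also bound this sum, which is $K_m(x)$ when $k=d$.

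**Lemma 4.2.** *For each $I=[a,b]\subset\mathcal X$ with $a<b$, there are $c_I>0$ and $m_I$, depending only on $I$ and $d$, such that $K_m\ge c_Im^{d+1/2}$ on $I$ for all $m\ge m_I$.*

The identity in (3) follows from Pythagoras' theorem and Lemma 2.1, since $n\sum_{j<m}\operatorname{Var}(\widehat a_j)=V_m-\|g_m\|^2$. Integrating (8) and Lemma 4.2 against $f$ gives the two bounds on $V_m$. $\square$

### 4.2. Proof of Theorem 2.2

**4.2.1. Comparison of two dimensions.** Put $B_m=\|g-g_m\|^2$ and $Z_m=\|\widehat g_m-g_m\|^2$, so that $\mathbb EZ_m\le V_m/n$. Fix $m\in\mathcal M_n$ and write $k=\widehat m$.

If $k\le m$, then (5) gives $\|\widehat g_m-\widehat g_k\|^2=\|\widehat g_m\|^2-\|\widehat g_k\|^2\le\widehat{\mathrm{pen}}(m)$. Therefore
$$\|\widehat g_k-g\|^2=B_m+\|\widehat g_k-g_m\|^2\le B_m+2Z_m+2\,\widehat{\mathrm{pen}}(m).$$
If $k>m$, then (5) gives
$$\widehat{\mathrm{pen}}(k)-\widehat{\mathrm{pen}}(m)\le\sum_{m\le j<k}\widehat a_j^2\le2(B_m-B_k)+2Z_k,$$
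and therefore
$$\|\widehat g_k-g\|^2=B_k+Z_k\le B_m+\tfrac12\widehat{\mathrm{pen}}(m)+\tfrac12\big(4Z_k-\widehat{\mathrm{pen}}(k)\big).$$
As $\kappa\ge6$, the two cases together yield
$$\mathbb E\|\widehat g_{\widehat m}-g\|^2\le B_m+3\,\mathrm{pen}(m)+\frac1{2n}\sum_{k\in\mathcal M_n}\mathbb E\big(4nZ_k-6\widehat V_k\big)_+.\tag{10}$$

**4.2.2. The remainder.** We bound the last sum with the following lemma.

**Lemma 4.3.** *Let $Y_1,\dots,Y_n$ be i.i.d. vectors in $\mathbb R^k$ with $0<V=\mathbb E|Y_1|^2<\infty$. Let $0<\varepsilon\le1$, and suppose that*
$$\sup_{|u|\le1}\mathbb E(u\cdot Y_1)^2\le\varepsilon^2V,\qquad 4|Y_1|^2\le\varepsilon^2nV\quad\text{a.s.}$$
*Then $Z=|n^{-1}\sum_iY_i-\mathbb EY_1|^2$ and $\widehat V=n^{-1}\sum_i|Y_i|^2$ satisfy*
$$\mathbb E\big(4nZ-6\widehat V\big)_+\le400\,V e^{-1/(40\varepsilon)}.$$

Choose a compact interval $I\subset\mathcal X$ with $\mathbb P(X_1\in I)\ge\alpha>0$. The constants $C,C_1,k_0$ below depend only on $d,F,I,\alpha$. Let $k\in\mathcal M_n$ with $k\ge\max(m_I,4)$. The definition of $m_n$ then forces $n\ge3$ and $k\le n$.

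Take $Y_i=(-1)^d(\varphi_j^{(d)}(X_i))_{j<k}$, for which $Z,\widehat V,V$ are $Z_k,\widehat V_k,V_k$. For $|u|\le1$ and $t=\sum_{j<k}u_j\varphi_j$, inequalities (7) and (4) give
$$\frac{\mathbb E(u\cdot Y_1)^2}{V_k}\le\frac F{V_k}\int p^d(t^{(d)})^2\le\frac C{\sqrt k}.$$
Next, (4) combined with (8) or (9) gives
$$\frac{4\|K_k\|_\infty}{nV_k}\le\frac Cn\le\frac Ck\quad\text{(Hermite)},\qquad \frac{4\|K_k\|_\infty}{nV_k}\le\frac{Ck^{d+1/2}}n\le\frac C{\log^3n}\le\frac C{\log^3k}\quad\text{(Laguerre)}.$$
Thus, for suitable $C_1$ and $k_0$, Lemma 4.3 applies to every $k\ge k_0$ in $\mathcal M_n$, with $\varepsilon=C_1(\log k)^{-3/2}\le1$. For $k<k_0$ we use $\mathbb E[4nZ_k]\le4V_k$. The sum in (10) is then at most
$$4\sum_{k<k_0}V_k+400\sum_{k\ge k_0}V_k\exp\Big(-\frac{(\log k)^{3/2}}{40\,C_1}\Big).$$
By (3), $V_k\le Ck^{d+1/2}$, while the exponential decreases faster than any power of $k$. This proves (6), with $C'$ depending only on $d,F,I,\alpha$.

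In the Laguerre case, it remains to choose $I$ and $\alpha$ in terms of $F$ and $\mu$. Define $a$ and $b$ by $2F\sqrt a=b^{-d-1/2}=\mu/4$. Each of $(0,a)$ and $(b,\infty)$ contributes at most $\mu/4$ to $\mu=\int x^{-d-1/2}f(x)\,dx$. Hence $a<b$, and we may take $I=[a,b]$ and $\alpha=a^{d+1/2}\mu/2$. $\square$

### 4.3. Proof of Proposition 3.1

This proof, and no other, uses the classical sine kernel limit [2, Lemma 3.5.1]. In our normalization it states that, uniformly on compact sets,
$$G_m(y,z):=\frac1{\sqrt{2m}}\sum_{j<m}h_j\Big(\frac y{\sqrt{2m}}\Big)h_j\Big(\frac z{\sqrt{2m}}\Big)\longrightarrow\frac1\pi\int_0^1\cos(\omega(y-z))\,d\omega.$$
By (8) and the Cauchy–Schwarz inequality, each partial derivative of $G_m$ is bounded uniformly in $m,y,z$. By the Arzelà–Ascoli theorem, the derivatives converge too. With $\Phi_m=(h_j^{(d)})_{j<m}$, we obtain, boundedly and locally uniformly,
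$$(2m)^{-d-1/2}\,\Phi_m\Big(\frac y{\sqrt{2m}}\Big)\cdot\Phi_m\Big(\frac z{\sqrt{2m}}\Big)\longrightarrow\frac1\pi\int_0^1\omega^{2d}\cos(\omega(y-z))\,d\omega.\tag{11}$$

**4.3.1. The peak.** For a large integer $k$, let $t(x)=G_k(\sqrt k\,x,0)^2$. This is a nonnegative element of $S_{2k}$. Orthonormality gives $\int t=G_k(0,0)/\sqrt k$, and (8) gives
$$\|t\|_\infty\le G_k(0,0)\sup_yG_k(y,y)\le2/\pi+o(1).$$
By Scheffé's lemma, $t(y/\sqrt k)$ converges in $\mathbb L^1$ to $\sigma(y)=\sin^2y/(\pi y)^2$, whose integral is $1/\pi$. So (11) implies, as $k\to\infty$,
$$U_m:=\int K_m\,t\sim\frac{(2m)^{d+1/2}}{\pi^2(2d+1)\sqrt k}\qquad\text{for } m=2k+d\text{ and for } m=M:=8k.\tag{12}$$
Let $u=\Phi_M(0)/|\Phi_M(0)|$. Since $y/\sqrt k=4y/\sqrt{2M}$ and $\cos\ge1/2$ on $[-1,1]$, (11) also implies
$$\liminf_{k\to\infty}\frac1{U_M}\int(u\cdot\Phi_M)^2\,t\ge\frac\pi4\int_{-1/4}^{1/4}\sigma>\frac1{30}.$$
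Moreover, $(\int(u\cdot\Phi_M)\,t)^2\le U_M\int t=o(U_M)$. For large $k$, it follows that
$$v:=\int(u\cdot\Phi_M)^2\,t-\Big(\int(u\cdot\Phi_M)\,t\Big)^2\ge U_M/30.$$

**4.3.2. The risk.** Fix such a large $k\ge d$ and let $n\to\infty$. Take $f=t+(1-\int t)\gamma_n$, where $\gamma_n$ is the $\mathcal N(0,n^2)$ density. For large $n$, this density is admissible and $M\in\mathcal M_n$. The function $\tau=t^{(d)}$ lies in $S_{2k+d}$, and $\|g-\tau\|^2=o(1/n)$. Also, $V_m\to U_m$ for fixed $m$. Consequently,
$$\limsup_n\ n\inf_{m\in\mathcal M_n}\big(\|g-g_m\|^2+\mathrm{pen}(m)\big)\le\kappa U_{2k+d}.$$

Let $l$ be the least integer with $\tau\in S_l$. If $\widehat m<l$, then $\|\widehat g_{\widehat m}-\tau\|^2\ge a_{l-1}(\tau)^2>0$. If $\widehat m\ge l$, then $\langle\widehat g_{\widehat m},\tau\rangle=\langle\widehat g_M,\tau\rangle$, and (5) gives $\|\widehat g_{\widehat m}\|^2\ge\|\widehat g_M\|^2-\widehat{\mathrm{pen}}(M)$. In either case,
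$$n\|\widehat g_{\widehat m}-\tau\|^2\ge\min\Big\{n\,a_{l-1}(\tau)^2,\ \big(n\|\widehat g_M-\tau\|^2-\kappa\widehat V_M\big)_+\Big\}.$$
By the central limit theorem for bounded triangular arrays, the coordinate of $\sqrt n(\widehat g_M-\tau)$ along $u$ converges in law to $\mathcal N(0,v)$. In addition, $\widehat V_M\to U_M$ in probability. Fatou's lemma and $\|g-\tau\|^2=o(1/n)$ now give
$$\liminf_n\ n\,\mathbb E\|\widehat g_{\widehat m}-g\|^2\ge c_\kappa U_M,\qquad c_\kappa=\mathbb E(N^2/30-\kappa)_+>0,$$
where $N$ is standard normal.

The supremum in the proposition is thus at least $c_\kappa U_{8k}-C\kappa U_{2k+d}$. By (12), this tends to infinity with $k$ as soon as $4^{d+1/2}c_\kappa>C\kappa$. $\square$

## APPENDIX A. PROOFS OF AUXILIARY RESULTS

### A.1. Proof of Lemma 2.1

The function $f^{(d-1)}$ is everywhere differentiable with a locally integrable derivative, so it is locally absolutely continuous. Integrate $\int f^{(d)}\varphi_j$ by parts $d$ times. The boundary terms are $\pm f^{(r)}\varphi_j^{(d-1-r)}$ with $r<d$. They vanish at infinity by (A2) and, in the Laguerre case, at the origin by (A3). $\square$

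### A.2. Proof of Lemma 4.1

Let $Tt=-(pt')'$. This operator maps $S_m$ into $S_{m+2}$. Since $p$ is affine, Leibniz' rule gives
$$p^k(Tt)^{(k)}=-(p^{k+1}t^{(k+1)})'.$$
For $s,t\in\bigcup_mS_m$, we integrate this against $s^{(k)}$. There is no boundary term, because these functions decay exponentially and $p(0)=0$ in the Laguerre case. We obtain $\int p^{k+1}s^{(k+1)}t^{(k+1)}=\int p^ks^{(k)}(Tt)^{(k)}$, and by induction the classical identity
$$\int p^ks^{(k)}t^{(k)}=\langle s,T^kt\rangle.\tag{A.1}$$

In particular, the form $\langle s,Tt\rangle$ is symmetric and nonnegative. By (2) and $q\ge0$, we have $\langle s,Ts\rangle\le(2m+4)\|s\|^2$ on $S_{m+2}$. The Cauchy–Schwarz inequality for this form then gives $\langle s,Tt\rangle\le(2m+4)\|s\|\|t\|$ on $S_{m+2}$. Taking $s=Tt$ shows that $\|Tt\|\le(2m+4)\|t\|$ for $t\in S_m$. Iterating, $\|T^kt\|\le(2m+4k)^k\|t\|$, and (A.1) yields (7).

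As $p$ is nondecreasing,
$$p(x)^{k+1/2}\,t^{(k)}(x)^2\le2\int_x^\infty p^{k+1/2}\,|t^{(k)}t^{(k+1)}|\le2\,\|p^{k/2}t^{(k)}\|\,\|p^{(k+1)/2}t^{(k+1)}\|,$$
so (8) follows from (7).

In the Laguerre case, (1) shows that differentiation acts on $S_m$ by an $m\times m$ matrix with entries bounded by 2 in absolute value. Its norm is thus at most $2m$, and (9) follows from $t^{(k)}(x)^2\le2\|t^{(k)}\|\|t^{(k+1)}\|$. $\square$

### A.3. Proof of Lemma 4.2

Fix a smooth function $\chi$ supported in $[-1,1]$ with $\chi^{(d)}(0)=1$. For $x\in I$, put $\psi(y)=w^{-1/2}\chi((y-x)/w)$, where $0<w\le1$ is small enough that $[a-w,b+w]\subset\mathcal X$. Then $\|\psi\|=\|\chi\|$ and $\psi^{(d)}(x)=w^{-d-1/2}$. Below, $C$ depends only on $I$ and $d$.

The operator $(T+q)^d$ has order $2d$ and polynomial coefficients. By (2) and integration by parts, it multiplies $a_j(\psi)$ by $(2j+1)^d$. Hence, for every $l\ge1$,
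$$\|\psi_{2l}-\psi_l\|\le l^{-d}\,\|(T+q)^d\psi\|\le C(lw^2)^{-d}.$$
By (8), it follows that
$$\sup_I\big|(\psi_{2l}-\psi_l)^{(d)}\big|\le C\,l^{d/2+1/4}(lw^2)^{-d}.$$
Since $d\ge1$, these bounds form a convergent geometric series along $l=m,2m,4m,\dots$. The $\mathbb L^2$ expansion $\psi=\psi_m+\sum_l(\psi_{2l}-\psi_l)$ can therefore be differentiated $d$ times term by term on $I$. At the point $x$, with the Cauchy–Schwarz inequality for the first term, this gives
$$w^{-d-1/2}\le\|\chi\|\sqrt{K_m(x)}+C\,m^{d/2+1/4}(mw^2)^{-d}.$$
Choose $R$ so large that $c:=R^{-d-1/2}-CR^{-2d}>0$. For $m$ beyond some $m_I$, the value $w=R/\sqrt m$ is allowed, and we obtain $\|\chi\|\sqrt{K_m(x)}\ge c\,m^{d/2+1/4}$. $\square$

### A.4. Proof of Lemma 4.3

Let $\mathbb E_{i-1}$ denote expectation given $Y_1,\dots,Y_{i-1}$. Suppose that real variables $\Delta_i$, each a function of $Y_1,\dots,Y_i$, satisfy
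$$|\Delta_i|\le2\varepsilon,\qquad\mathbb E_{i-1}\Delta_i\le\beta/n,\qquad\mathbb E_{i-1}\Delta_i^2\le4\varepsilon^2/n\tag{A.2}$$
for some real $\beta$. With $\lambda=1/(2\varepsilon)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb E_{i-1}e^{\lambda\Delta_i}\le e^{(\lambda\beta+1)/n}$. By successive conditioning and Markov's inequality,
$$\mathbb P\Big(\sum_{i=1}^n\Delta_i>\beta+x\Big)\le e^{1-x/(2\varepsilon)},\qquad x\ge0.\tag{A.3}$$

We use this twice. First, the variables $-|Y_i|^2/(nV)$ lie in $[-\varepsilon^2/4,0]$ and have mean $-1/n$. They satisfy (A.2) with $\beta=-1$, and their sum is $-\widehat V/V$.

Second, put
$$\eta_i=\frac{Y_i-\mathbb EY_1}{\sqrt{nV}},\qquad s_i=\eta_1+\dots+\eta_i,\qquad r_i=\sqrt{1+|s_i|^2},$$
so that $r_0=1$ and $r_n^2=1+nZ/V$. By concavity of the square root and $r_{i-1}\ge1$,
$$r_i-r_{i-1}\le\frac{r_i^2-r_{i-1}^2}{2r_{i-1}}\le\frac{s_{i-1}}{r_{i-1}}\cdot\eta_i+\frac{|\eta_i|^2}2=:\Delta_i.$$
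The vector $u=s_{i-1}/r_{i-1}$ depends only on the past and has norm at most 1. The assumptions give $|\eta_i|\le\varepsilon$, $\mathbb E|\eta_i|^2\le1/n$ and $\mathbb E_{i-1}(u\cdot\eta_i)^2\le\varepsilon^2/n$. Since $\mathbb E\eta_i=0$ and $\Delta_i^2\le2(u\cdot\eta_i)^2+\varepsilon^2|\eta_i|^2/2$, these $\Delta_i$ satisfy (A.2) with $\beta=1/2$.

By (A.3), outside an event of probability at most $2e^{1-x/(2\varepsilon)}$, we have both $\widehat V/V\ge1-x$ and $r_n\le3/2+x$. In that case
$$\frac{4nZ-6\widehat V}{V}\le4\big((3/2+x)^2-1\big)-6(1-x)=4x^2+18x-1.$$
The right-hand side increases with $x\ge0$ and is negative at $x=1/20$. Integrating the tail and using $\varepsilon\le1$, we conclude that
$$\frac1V\,\mathbb E\big(4nZ-6\widehat V\big)_+\le\int_{1/20}^\infty2e^{1-x/(2\varepsilon)}(8x+18)\,dx\le400\,e^{-1/(40\varepsilon)}.\qquad\square$$

## REFERENCES

1. J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proceedings of the 21st Conference on Learning Theory* (2008).
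2. G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge University Press, 2010).
3. A. Barron, L. Birgé, and P. Massart, "Risk bounds for model selection via penalization," Probab. Theory Related Fields **113**, 301–413 (1999).
4. D. Belomestny, F. Comte, and V. Genon-Catalot, "Sobolev-Hermite versus Sobolev nonparametric density estimation on $\mathbb R$," Ann. Inst. Statist. Math. **71** (1), 29–62 (2019).
5. S. Brenner Miguel and J. Johannes, "Data-driven aggregation in non-parametric density estimation on the real line," arXiv:2001.10910 (2020).
6. F. Comte, C. Duval, and O. Sacko, "Optimal adaptive estimation on $\mathbb R$ or $\mathbb R^+$ of the derivatives of a density," Math. Methods Statist. **29** (1), 1–31 (2020).
7. F. Comte and V. Genon-Catalot, "Laguerre and Hermite bases for inverse problems," J. Korean Statist. Soc. **47** (3), 273–296 (2018).
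8. F. Comte and C. Lacour, "Non compact estimation of the conditional density from direct or noisy data," hal-03276251 (2021).
9. T. Coulhon and A. Grigor'yan, "On-diagonal lower bounds for heat kernels and Markov chains," Duke Math. J. **89** (1), 133–199 (1997).
10. A. Guessab and G. V. Milovanović, "Weighted $L^2$-analogues of Bernstein's inequality and classical orthogonal polynomials," J. Math. Anal. Appl. **182**, 244–249 (1994).
11. D. Janz, "Self-normalised Bennett inequalities for Hilbert-valued martingales," arXiv:2608.15874 (2026).
12. I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," Ann. Probab. **22** (4), 1679–1706 (1994).
13. A. Rakhlin and K. Sridharan, "On equivalence of martingale tail bounds and deterministic regret inequalities," arXiv:1510.03925 (2015).
14. B. Simon, "The Christoffel–Darboux kernel," arXiv:0806.1528 (2008).
15. G. Szegő, *Orthogonal Polynomials*, revised ed. (American Mathematical Society, Providence, R.I., 1959).
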